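# A Short Proof That Mean-Variance Firms Form a Unique Stable Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms can sign a contract only if they agree on its size. Jalan, Chakrabarti, and Sarkar model such agreements using mean-variance utilities and contract-specific prices. Their main theorem says that a stable network exists exactly when a certain linear system is solvable, and is unique when the system has full rank. We give a short proof of this theorem. It rests on one identity, which writes the disagreement between two firms as an inner product. The identity shows that the matrix of the system is a Gram matrix, so the rank condition is automatic. The model assumes positive risk aversions, positive definite covariance beliefs, and unbounded contract sizes and prices. Under these assumptions alone, there is exactly one stable network for any set of permitted edges. The same matrix determines when pairwise negotiations converge.

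*Key words:* financial networks; mean-variance utility; stable networks; Gram matrices

## 1. Introduction

Financial networks are built from bilateral contracts. Each firm treats its contracts as a portfolio, so the size it wants on one edge depends on all its other edges. Its counterparties face the same problem, but with different beliefs. It is not obvious that all these demands can be met at once.

Jalan, Chakrabarti, and Sarkar (2024), henceforth JCS, study this problem for firms with mean-variance utilities (Markowitz 1952). They attach a price to each edge, and call the network stable if every firm holds its optimal portfolio at those prices. Their main result (Theorem 1) reduces stability to a linear system with an explicit matrix $Z_F$. A stable network exists if and only if the system is solvable, and it is unique if $Z_F$ has full rank. This raises two questions:

1. Is there a simple reason for the form of $Z_F$?
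2. Can $Z_F$ ever be singular?

We answer both with one short argument. First, we discuss the related work.

**Earlier proofs.** The only proof of the criterion that we know of is the original one. JCS derive the system for the complete graph by a trace calculation, and then treat forbidden edges as a second case. A separate perturbation argument gives full rank almost surely for suitable random covariances. A Kronecker-product argument gives uniqueness when all edges are allowed and the firms share one covariance. Jalan and Chakrabarti (2024) build on this last case.

JCS also prove that a related, larger matrix is positive definite when they analyze negotiations. Unconditional existence is implicit in that analysis, but they do not use it to remove the rank condition. We keep their first step, which is the formula for a firm's optimal portfolio, and replace the rest.

**Competitive equilibria.** A stable network is a competitive equilibrium with one good per edge. Hatfield and Kominers (2015) prove welfare theorems for multilateral contracts, and show that equilibria exist under concave utilities. So existence is to be expected here, although their results do not identify $Z_F$.

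For mean-variance traders, Lintner (1969) expresses prices as precision-weighted averages of beliefs. Malamud and Rostek (2017) and Anthropelos and Kardaras (2018) study strategic traders who can access only some markets. In such models, markets are typically cleared by inverting a sum of the traders' zero-padded demand matrices; see also Bizzarri (2026, Lemma 3.1). Our proof shows that $Z_F$ is a matrix of this kind.

**Electrical networks.** Kirchhoff's laws place currents and voltages in complementary orthogonal subspaces. Positivity of the resistances then forces a unique solution (Weyl 1923, Bott and Duffin 1953). We borrow this idea, with symmetric contracts and skew-symmetric prices as the two subspaces. Our proof does not invoke any theorem from the works above.

### 1.1. Our Contributions

All our results are for the JCS model: risk aversions are positive, covariance beliefs are positive definite, and sizes and prices on permitted edges can be any real numbers.

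**One proof for all settings (Section 2.1):** We write the gap between the contract sizes that two firms want as an inner product. Three substitutions into this identity give the stability condition, the right-hand side of the system, and the matrix $Z_F$. This proves the JCS theorem with no case distinction. It also shows that $Z_F$ is positive definite. So uniqueness needs no genericity assumption and no shared covariance.

**A consequence for negotiations (Section 2.2):** The JCS negotiation process is the damped Jacobi method for the same system. Hence, we obtain the exact range of dampening factors for which it converges from every start. The rate holds in a weighted norm. An example shows that the unweighted bound stated by JCS can fail.

**Notation.** We follow the notation of JCS and the theorem numbering of their arXiv version. We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. The relation $X\succ0$ means that $X$ is symmetric and positive definite. The $(i,j)$ entry of $Q_k$ is $Q_{k;ij}$. For a set $F$ of index pairs, $\mathrm{uvec}(X)_F$ is the vector $(X_{ij})_{(i,j)\in F}$.

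## 2. The Model

There are $n$ agents. Agent $k$ may sign contracts with the agents in a set $J_k\subseteq[n]$, which may or may not contain $k$. Permission is mutual: $j\in J_k$ if and only if $k\in J_j$. Let $\Psi_k$ consist of the rows of the $n\times n$ identity matrix indexed by $J_k$.

**Definition 1 (Network Setting).** A network setting specifies, for each agent $k$, the set $J_k$, expected returns $\mu_k\in\mathbb R^n$, an $n\times n$ covariance $\Sigma_k\succ0$, and a risk aversion $\gamma_k>0$. The matrix with columns $\mu_1,\dots,\mu_n$ is denoted by $M$.

The contract between $j$ and $k$ has size $W_{jk}$, and $k$ pays $j$ a price $P_{jk}$ per unit. Agent $k$ holds the portfolio $w_k=We_k$ and has utility

$$
g_k(W,P)=w_k^T(M-P)e_k-\gamma_k\,w_k^T\Sigma_kw_k .
$$

**Definition 2 (Feasibility).** A contract matrix $W$ is feasible if $W=W^T$ and $W_{jk}=0$ whenever $j\notin J_k$. A price matrix $P$ is feasible if $P=-P^T$ and $P_{jk}=0$ whenever $j\notin J_k$.

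**Definition 3 (Stable Point).** A pair $(W,P)$ of feasible matrices is a stable point if $g_k(W,P)\ge g_k(W',P)$ for every agent $k$ and every feasible $W'$.

### 2.1. Characterizing the Stable Point

Let $F=\{(i,j): i<j,\ j\in J_i\}$ list the edges that carry a price. Set

$$
Q_k=\Psi_k^T\,(2\gamma_k\Psi_k\Sigma_k\Psi_k^T)^{-1}\,\Psi_k ,
$$

with $Q_k=0$ if $J_k$ is empty. A principal submatrix of $\Sigma_k$ is positive definite, and so is its inverse. Hence, $Q_k$ is symmetric, is positive definite on the block $J_k\times J_k$, and is zero elsewhere.

As in JCS, define the $n\times n$ matrices $A$, $B_{(i,j)}$, and $C_{(i,j)}$ by

$$
A_{ij}=e_i^TQ_jMe_j,\qquad B_{(i,j)}=e_ie_j^TQ_i,\qquad
C_{(i,j)}=(B_{(i,j)}-B_{(j,i)})-(B_{(i,j)}-B_{(j,i)})^T .
$$

Let $Z_F$ be the $|F|\times|F|$ matrix whose row $(i,j)$ is $\mathrm{uvec}(C_{(i,j)})_F$, and let $b=\mathrm{uvec}(A-A^T)_F$.

**Theorem 1 (Existence and Uniqueness).** *In every network setting, the following hold.*

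1. *Stable points $(W,P)$ correspond one-to-one to solutions $p$ of $Z_Fp=b$, through $p=\mathrm{uvec}(P)_F$ and $w_k=Q_k(M-P)e_k$. In particular, a stable point exists if and only if $b$ is in the column space of $Z_F$, and there is exactly one if $Z_F$ has full rank.*
2. *We have $Z_F\succ0$. Hence, there is always exactly one stable point.*

Part 1 is Theorem 1 of JCS, including the expanded version in their appendix. Part 2 turns their almost-sure uniqueness into a deterministic statement.

The proof is in Appendix A.1. The idea is to use the $Q_k$ to define an inner product, under which prices are stable exactly when $M-P$ is orthogonal to every feasible price matrix. So the stable price matrix is an orthogonal projection of $M$, and $Z_Fp=b$ are its normal equations.

**Example 1 (A dealer with two clients).** Let $J_1=\{2,3\}$, $J_2=J_3=\{1\}$, and $\gamma_k=1/2$ for all $k$. Take

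$$
M=15\,e_1e_2^T,\qquad
\Sigma_1=\begin{bmatrix}1&0&0\\0&26&-5\\0&-5&1\end{bmatrix},\qquad
\Sigma_2=I,\qquad \Sigma_3=I/24 .
$$

The nonzero blocks of $Q_1$, $Q_2$, and $Q_3$ are $\left[\begin{smallmatrix}1&5\\5&26\end{smallmatrix}\right]$, $1$, and $24$. Hence,

$$
Z_F=\begin{bmatrix}2&5\\5&50\end{bmatrix},\qquad b=\begin{bmatrix}15\\0\end{bmatrix}.
$$

The stable point has $(P_{12},P_{13})=(10,-1)$ and $(W_{12},W_{13})=(5,24)$. Firm 2 pays the dealer for its contract, and the dealer pays firm 3 for a hedge. □

### 2.2. Reaching the Stable Point via Pairwise Negotiations

JCS propose the following process, which starts from feasible prices. In each round, every pair in $F$ finds the price at which the two would want the same contract size, if all other prices stayed fixed. Then all pairs simultaneously move a fraction $\eta>0$ of the way to these prices.

Let $p(t)=\mathrm{uvec}(P(t))_F$ be the prices after $t$ rounds, and let $p^\star$ be the stable prices. Let $D$ be the diagonal part of $Z_F$, and set $\|p\|_D=\|D^{1/2}p\|_2$.

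**Theorem 2 (Convergence).** *Consider a network setting with $F\ne\emptyset$. Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $D^{-1/2}Z_FD^{-1/2}\succ0$. Negotiations converge to $p^\star$ from every feasible start if and only if $\eta<2/\nu_{\max}$. In that case,*

$$
\|p(t)-p^\star\|_D\le\rho^t\,\|p(0)-p^\star\|_D,\qquad
\rho=\max\{|1-\eta\nu_{\min}|,\,|1-\eta\nu_{\max}|\}<1 .
$$

The proof is in Appendix A.2.

**Remark 1.** Theorem 2 covers every dampening factor allowed by Theorem 4 of JCS. It does not give their error bound in the unweighted Frobenius norm, and that bound fails for Example 1. Appendix A.3 verifies both statements.

## 3. Conclusions

We have shown that the stability conditions of the JCS model are the normal equations of an orthogonal projection. This explains the form of their matrix and shows that it is never singular. So every network setting has one stable point, which sufficiently damped negotiations will find. The argument uses quadratic utilities and unbounded contract sizes. We have not considered position limits or other utilities.

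## Appendix A: Proofs

### A.1. Proof of Theorem 1

For an $n\times n$ matrix $X$, let $\widehat X$ be the matrix whose column $k$ is $Q_kXe_k$. Define the symmetric bilinear form

$$
\langle X,Y\rangle=\sum_{k}(Xe_k)^TQ_k(Ye_k).
$$

Let $E_{ij}=e_ie_j^T-e_je_i^T$. The feasible price matrices are exactly the sums $P=\sum_{(i,j)\in F}p_{ij}E_{ij}$, where $p=\mathrm{uvec}(P)_F$. The only nonzero columns of $E_{ij}$ are $e_i$ in position $j$ and $-e_j$ in position $i$. So, for every $X$,

$$
\langle E_{ij},X\rangle=\widehat X_{ij}-\widehat X_{ji}. \tag{1}
$$

**Stability is orthogonality.** Fix a feasible $P$. Column $k$ of a feasible $W$ can be any vector $\Psi_k^Tx$: copy it into row $k$ and put zeros elsewhere. So agent $k$ maximizes the strictly concave quadratic

$$
x^T\Psi_k(M-P)e_k-\gamma_k\,x^T\Psi_k\Sigma_k\Psi_k^Tx
$$

over all $x$. Setting the gradient to zero gives the unique optimal portfolio $w_k=Q_k(M-P)e_k$. Thus, $(W,P)$ is stable if and only if $W=\widehat{M-P}$ and this matrix is feasible. It already vanishes on forbidden pairs, so we only need symmetry on $F$. By (1) with $X=M-P$, this means

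$$
\langle E_{ij},M-P\rangle=0\qquad\text{for all }(i,j)\in F. \tag{2}
$$

**$Z_F$ is a Gram matrix.** By definition, $A=\widehat M$. Also,

$$
\widehat{E_{ij}}=Q_je_ie_j^T-Q_ie_je_i^T=(B_{(j,i)}-B_{(i,j)})^T,
\qquad\text{so}\qquad
C_{(i,j)}=\widehat{E_{ij}}-\widehat{E_{ij}}^{\,T}.
$$

Applying (1) to $X=M$ and to $X=E_{ij}$ gives

$$
b_{ij}=\langle E_{ij},M\rangle,\qquad
(Z_F)_{ij,k\ell}=(C_{(i,j)})_{k\ell}=\langle E_{k\ell},E_{ij}\rangle .
$$

Hence, the left side of (2) is $(b-Z_Fp)_{ij}$. This proves part 1.

For part 2, $Z_F$ is symmetric and $p^TZ_Fp=\langle P,P\rangle$. Column $k$ of $P$ is supported on $J_k$, where $Q_k$ is positive definite. So $\langle P,P\rangle>0$ whenever $p\ne0$. ∎

### A.2. Proof of Theorem 2

By Appendix A.1, the gap $W_{ij}-W_{ji}$ between the desired sizes at prices $p$ is $(b-Z_Fp)_{ij}$. Raising $p_{ij}$ by $\delta$ lowers this gap by $\delta D_{ij,ij}$, where $D_{ij,ij}=Q_{i;jj}+Q_{j;ii}>0$. So one round of negotiation is

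$$
p(t+1)=p(t)+\eta D^{-1}\big(b-Z_Fp(t)\big).
$$

This is the damped Jacobi method, and its analysis is standard (Saad 2003, Chapter 4). Since $b=Z_Fp^\star$, the vector $u(t)=D^{1/2}(p(t)-p^\star)$ satisfies

$$
u(t+1)=\big(I-\eta D^{-1/2}Z_FD^{-1/2}\big)\,u(t).
$$

The matrix on the right is symmetric, so its operator norm equals its spectral radius $\rho$. This gives the bound. Since $\nu_{\min}>0$, we have $\rho<1$ exactly when $\eta<2/\nu_{\max}$. Otherwise, choose $u(0)$ to be an eigenvector for $\nu_{\max}$. Then $\|u(t)\|_2$ never decreases. ∎

### A.3. Details for Remark 1

JCS use the matrix $K=\sum_r(e_re_r^T\otimes Q_r+Q_r\otimes e_re_r^T)$ and the diagonal matrix $L$ with entry $Q_{i;jj}+Q_{j;ii}$ at index $(i,j)$. Restrict both to the permitted pairs, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $L^{-1}K$. Their Theorem 4 asserts convergence for $0<\eta<2/\lambda_{\max}$, with the Frobenius-norm bound

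$$
\|P(t)-P^\star\|_{\mathrm{Fro}}\le\frac{\alpha^t}{1-\alpha}\,\|P(1)-P(0)\|_{\mathrm{Fro}},
\qquad \alpha=\max\{|1-\eta\lambda_{\min}|,\,|1-\eta\lambda_{\max}|\}. \tag{3}
$$

As a map on matrices, $K$ sends $X$ to $\widehat X+\big(\widehat{X^T}\big)^T$. So it sends a feasible $P$ to $\widehat P-\widehat P^{\,T}$. By (1), $L^{-1}K$ therefore preserves the feasible price matrices and acts on them as $D^{-1}Z_F$. This matrix is similar to $D^{-1/2}Z_FD^{-1/2}$. Hence, $\nu_{\max}\le\lambda_{\max}$, and their range of $\eta$ lies within that of Theorem 2.

Now consider Example 1. Here, $L^{-1}K$ acts as $D^{-1}Z_F$ on each of $(X_{21},X_{31})$ and $(X_{12},X_{13})$. So $\lambda_{\min}=1/2$ and $\lambda_{\max}=3/2$. Take $\eta=1/2$, which gives $\alpha=3/4$. Starting from $p(0)=(5,1)$, we get $p(1)=(5,1/4)$, while $p^\star=(10,-1)$. At $t=1$, the left side of (3) exceeds $5\sqrt2$, but the right side equals $\tfrac94\sqrt2$. So (3) fails.
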